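# Peak-Minimizing Online EV Charging When Reservations Fall Short

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator must charge electric vehicles (EVs) before their deadlines while keeping its peak consumption low. Zhao, Lin and Chen found the optimal competitive ratio when at least a known fraction $p$ of the demand is reserved $L$ slots ahead. Their algorithm can miss deadlines if the actual fraction $r$ is smaller. We ask how far their guarantee can be extended to such inputs without being weakened. Let $\eta$ be their optimal ratio in the limit of fine time slots, with $L$ a fixed fraction of the billing period. In this limit, every algorithm that keeps the ratio $\eta$ has ratio at least $\eta e^{1/\eta}$ on unrestricted inputs, and a simple algorithm attains both values. Every algorithm that attains both has ratio at least $\eta e^{(1-r/p)/\eta}$ at each $r\in[0,p]$. When all reservations are known before the billing period starts, we give one algorithm that meets this bound for all $r$ simultaneously. For $p=1$, it needs no parameters and has ratio $e^{1-r}$.**

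## I. INTRODUCTION

Reservations let an EV aggregator see part of its future demand. Without them, minimizing the peak consumption is the maximum-speed version of speed scaling [3], whose optimal competitive ratio (CR) is $e$ [4]. Zhao, Lin and Chen [1] showed how to do better when at least a fraction $p$ of the demand is reserved $L$ slots in advance. Their Estimated Peak Scaling (EPS) algorithm draws $\eta^*$ times the offline peak of the jobs known so far. The factor $\eta^*$ comes from linear programs, in the spirit of [5], and is the optimal CR.

This guarantee cannot be improved on the inputs that it covers. However, $p$ is estimated from past behavior, and the assumption must hold in every arrival slot. One slot with too many walk-in customers can make EPS miss a deadline. Hence the question that remains is what an optimal algorithm can still promise when reservations fall short.

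To our knowledge, earlier work does not answer this question. The follow-up paper [2] treats more general forecasts and improves average-case performance, but its guarantees also assume that the forecast bounds hold. Algorithms with untrusted predictions are known for speed scaling with an energy objective [6] and for peak-aware generator scheduling [7]. Prescribing a ratio for every level of prediction error was proposed in [8] for one-way trading.

The closest technical results concern randomized online bidding [9]. There, a strategy with worst-case ratio $we^{1/w}$, $w>1$, has ratio at least $we^{1/w}-w$ on a correct prediction [10]; see also [11]. Our upper bounds use a form of the bidding functions of [10], and one step of our lower bound uses a related delay equation. Our setting has two further difficulties. The assumption describes a whole class of inputs, whose optimal CR is given only implicitly. Also, the assumption can fail gradually while reserved jobs keep arriving.

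Let $T$ be the number of slots, and let $\eta$ be the limit of $\eta^*$ as $T\to\infty$ with $p$ and $L/T$ fixed. We prove the following.

- In this limit, the best CR on unrestricted inputs that is compatible with the ratio $\eta$ is exactly $\eta e^{1/\eta}$. This exceeds $e$ unless $p=1$ and $L=T$. Outside that case, *every* algorithm that is optimal in the sense of [1] has a larger worst-case CR than can be obtained by ignoring reservations.
- In the same limit, an algorithm that attains both values has CR at least $\eta e^{(1-r/p)/\eta}$ when the reserved fraction may drop to $r$.
- For day-ahead reservations ($L=T$), one algorithm achieves this whole curve for every $T$, without knowing $r$.

For $L<T$, we match the curve only at its two ends.

Section II gives the model, and Section III a motivating example. Section IV presents the lower bound and the algorithms, and Section V discusses their consequences. The remaining proofs are in Section VI.

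## II. System Model

We use the model of [1]. The billing period has slots $1,\dots,T$. A job has an arrival slot $s$, a deadline, and a demand that may be split arbitrarily over the slots of its window. A *reserved* job is announced by slot $s-L$, which may be non-positive, where $1\le L\le T$. A *walk-in* job is announced in slot $s$.

The *intensity* of an interval is the demand of the jobs whose windows it contains, divided by its length. The offline peak $\mathrm{OPT}(J)$ of a job sequence $J$ is the maximum intensity [3].

Let $R_{i,j}$ and $A_{i,j}$ be the reserved and walk-in demand with arrival slot $i$ and deadline at most $j$. The *reserved share* of $J$ is the largest $r\in[0,1]$ such that
$$R_{i,j}\ge r\,(R_{i,j}+A_{i,j})\qquad\text{for all } i\le j. \tag{1}$$

Let $J(t)$ be the jobs announced by slot $t\ge0$. We call $b_t=\mathrm{OPT}(J(t))$ the *known peak*, and write $\rho_t$ for the reserved share of $J(t)$. Equivalently, $\rho_t$ is defined by (1) restricted to $i\le t$. Both quantities are available online. As $t$ grows, $b_t$ is nondecreasing and $\rho_t$ is nonincreasing.

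For an online algorithm $\pi$, let $c_\pi(r)$ be its CR over inputs with reserved share at least $r$. We set $c_\pi(r)=\infty$ if $\pi$ misses a deadline on such an input. Thus $c_\pi(0)$ is the CR on unrestricted inputs. Fix $p\in(0,1]$ and let $\eta^*=\eta^*(p,L,T)=\min_\pi c_\pi(p)$, which lies in $[1,e]$. We use three results of [1].

**(F1)** [1, Lemma 6] Capacities $E_t$ suffice to meet all deadlines, under the earliest-deadline policy, if and only if the jobs with windows inside each interval $I$ have total demand at most $\sum_{t\in I}E_t$.

**(F2)** [1, Theorem 5] The EPS capacities $E_t=\eta^*b_t$ suffice for every input with reserved share at least $p$.

**(F3)** [1, Theorems 4–5 and Section V-A] The value $\eta^*$ is the supremum of the total demand divided by $\sum_{t\le n}b_t$. The supremum is over inputs with a common deadline $n\le T$ in which exactly a fraction $p$ of each slot's arrivals is reserved, exactly $L$ slots ahead.

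For asymptotic statements, fix a rational $\ell\in(0,1]$ and put
$$\eta=\eta(p,\ell)=\sup_{T:\ \ell T\in\mathbb N}\eta^*(p,\ell T,T).$$
We will see that this supremum is a limit. A *family* consists of algorithms $\pi_T$, with $L=\ell T$, for an infinite set of horizons $T$. Its *ratio curve* is $c(r)=\limsup_T c_{\pi_T}(r)$.

## III. Motivation for an Adaptive Online Algorithm

A shortfall causes trouble even in the simplest case.

**Lemma 1.** *Let $L=T\ge2$ and $0\le r<1$. If $c_\pi(1)=1$, then*
$$c_\pi(r)\ge\frac{2-r}{1+(1-r)/T}.$$
*In particular, EPS tuned to $p=1$ misses a deadline on an input with reserved share $r$.*

*Proof:* Reserve demand $T-r$ with window $[1,T]$ and demand $r$ with window $[T,T]$. The offline peak is 1, so $\pi$ draws at most 1 in each of the first $T-1$ slots. Now let demand $1-r$ walk in at slot $T$. The algorithm must draw at least $2-r$. The offline peak, which is all that EPS offers, is $1+(1-r)/T$. ∎

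The example works because the optimal algorithm reaches the end of the period with a backlog that the offline schedule could have cleared at almost no cost. We will show that the same situation can be forced for all $p$ and $\ell$.

## IV. Optimal Online EV Charging under a Reservation Shortfall

### A. Lower Bound on the Ratio Curve

We build our inputs in continuous time, measured backwards from a common deadline. A *scenario* is a finite measure on $(0,X]$, where $X\le1$, together with a nondecreasing step function $\rho:(0,X]\to[0,1]$. Demand at *position* $y$ arrives when time $y$ remains. A fraction $\rho(y)$ of it is reserved and is known whenever the remaining time is at most $y+\ell$. The rest is known whenever the remaining time is at most $y$.

The known peak at remaining time $x\ge0$ is
$$b(x)=\sup_{y>0}\frac{\text{demand in }(0,y]\text{ known at }x}{y}.$$
It is nonincreasing in $x$, and we require the offline peak $b(0)$ to be finite. Let $D$ be the total demand.

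**Lemma 2.** *For every family and every scenario on which $c(\rho(\cdot))$ is finite,*
$$D\le\int_0^X c(\rho(x))\,b(x)\,dx.$$

*Proof:* See Section VI-A. ∎

For a scenario with $\rho\equiv p$, define its *slack* as $\eta\int_0^Xb-D$. Lemma 2, applied to EPS, shows that the slack is nonnegative. On the other hand, dividing times and demands by $T$ turns the inputs in (F3) into scenarios. Hence
$$\eta=\sup\Big\{D\Big/\int_0^Xb\ :\ \text{scenarios with }\rho\equiv p\Big\}. \tag{2}$$
Lemma 2 applies to every infinite set of horizons, so (2) also shows that $\eta^*(p,\ell T,T)\to\eta$.

The next lemma gives a nearly tight scenario that ends with a quiet period. Its point is that the slack is small compared with the quiet period, however short that period is.

**Lemma 3.** *For every $\epsilon>0$ there are a scenario with $\rho\equiv p$ and $b(0)=1$, and a number $0<y\le\min\{X,\ell\}$, such that there is no demand in $(0,y)$ and the slack is at most $\epsilon y$.*

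*Proof:* See Section VI-B. ∎

We will fill the quiet period with one batch of jobs, followed by a stream of walk-ins. The stream leaves the algorithm little spare energy for its backlog.

**Lemma 4.** *Let $0<\lambda<1$, $\Lambda=e^\lambda/\lambda$, $0<a\le1$ and $z=1-e^{-\lambda a}$. For every $\epsilon>0$ there is a stream of walk-in demand on $(0,z]$, with bounded density and total demand $W$, such that*
$$\Lambda\int_0^z b^+(x)\,dx\le W+a+\epsilon.$$
*Here $b^+$ is the known peak of the stream together with one unit of demand at position 1.*

*Proof:* See Section VI-C. ∎

**Theorem 5.** *Fix $p$ and $\ell$, and consider any family with $c(p)\le\eta$. Then:*

1. *$c(r)\ge\eta+1-r/p$ for all $r\in[0,p]$.*
2. *$c(0)\ge\eta e^{1/\eta}$.*
3. *If $c(0)=\eta e^{1/\eta}$, then $c(r)\ge\eta\,e^{(1-r/p)/\eta}$ for all $r\in[0,p]$.*

*Proof:* Fix $r\in[0,p]$ and let $\delta=1-r/p$. Suppose that $c(0)\le\Lambda=e^\lambda/\lambda$ for some $\lambda\in(0,1)$. We first prove that
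$$\eta+\delta\le c(r)\,e^{-\lambda a}+a\qquad\text{for all }a\in(0,1]. \tag{3}$$

Fix a stream from Lemma 4. For a large $M$, take a scenario from Lemma 3 with slack at most $y/M^2$, and put $h=y/M$. In this scenario $D\ge y$ and $b=1$ on $(0,y]$. Also $b\ge p$ on $(0,y+\ell]$, where all reservations are known. The bound on the slack reads
$$D\ge\eta\int_h^Xb+\eta h-h/M. \tag{4}$$

We make three changes.

- Remove demand $(1-\delta)h$, taking it from the smallest occupied positions.
- Add a batch of demand $h$ at position $h$, with reserved fraction $r$.
- Add the stream, with positions and demands multiplied by $h$.

The new share function is $p$ on $(h,X]$, $r$ on $(zh,h]$, and $0$ on $(0,zh]$. The new total demand is $D+\delta h+Wh$. Let $\tilde b$ be the new known peak.

We claim that $\tilde b(x)\le b(x)$ for $x>h$. If $x>h+\ell$, none of the added demand is known. If $h<x\le h+\ell$, the only added demand that is known is the reserved amount $rh$. An interval $(0,y']$ that contains any surviving old demand also contained all of the removed demand. The reserved part of the removed demand was known and equals $p(1-\delta)h=rh$. Thus the known demand in such an interval has not grown. Every other interval has known intensity at most $r\le p\le b(x)$. This proves the claim.

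Now let $x\le h$. Intervals shorter than $y$ contain only the batch and the stream. All others have intensity at most $1+\epsilon_M$, where $\epsilon_M=(1+W)/M$. Hence $\tilde b(x)\le1+\epsilon_M$ on $(zh,h]$. Since $b^+\ge1$, we also have $\tilde b(x)\le b^+(x/h)+\epsilon_M$ on $(0,zh]$. Lemmas 2 and 4 give
$$D+\delta h+Wh\le\eta\int_h^Xb+c(r)(1-z)(1+\epsilon_M)h+(W+a+\epsilon+\Lambda\epsilon_M)h.$$
Substitute (4), divide by $h$, and let $M\to\infty$ and then $\epsilon\to0$. This proves (3).

*Part 1.* We may assume $c(r)<\infty$. The same construction without the stream, so that $z=W=0$, needs no bound on $c(0)$. It gives $\eta+\delta\le c(r)$.

*Part 2.* Taking $r=p$ in (3) gives $\eta(1-e^{-\lambda a})\le a$. Letting $a\to0$, we get $\lambda\le1/\eta$. If $\eta>1$ and $c(0)<\eta e^{1/\eta}$, then $c(0)\le e^\lambda/\lambda$ for some $\lambda\in(1/\eta,1)$, a contradiction.

If $\eta=1$, we need only the known bound $c(0)\ge e$ [4]. To see it here, take walk-in density $1/x$ on $[\epsilon,1]$. Then $b(x)\le1/(e\max\{x,\epsilon\})$, and Lemma 2 gives $\ln(1/\epsilon)\le c(0)(1+\ln(1/\epsilon))/e$. Let $\epsilon\to0$.

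*Part 3.* The case $\delta=0$ is covered by Part 1. Since $e^\lambda/\lambda$ decreases on $(0,1]$, inequality (3) holds for all $\lambda<1/\eta$. Taking $a=\delta$ gives $c(r)\ge\eta e^{\lambda\delta}$. Let $\lambda\uparrow1/\eta$. ∎

**Remark 1.** *Theorem 5 also holds for randomized algorithms that always meet deadlines and are evaluated by their expected peak. The only use of the algorithm is in Lemma 2, whose proof applies to the expected energy drawn in each slot.*

### B. Optimal Online Algorithms

Our algorithms differ from EPS only in letting the scaling factor depend on the observed share.

> **Algorithm 1: Adaptive EPS, in slot $t$**
>
> 1. Compute $b_t$, $\rho_t$, and the shortfall $\delta_t=\max\{0,\,1-\rho_t/p\}$.
> 2. Set the capacity by one of the following rules, chosen in advance.
>    - *Switching rule:* $E_t=\eta^*b_t$ if $\delta_t=0$, and $E_t=\eta^*e^{1/\eta^*}b_t$ otherwise.
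>    - *Graded rule, for $L=T$:* $E_t=\eta\,e^{\delta_t/\eta}\,b_t$, where $\eta=\eta(p,1)$.
> 3. Use up to $E_t$ units of energy, serving the earliest deadlines first.

The bounds on the peak follow at once from $b_t\le\mathrm{OPT}(J)$. The work lies in proving that deadlines are met.

Fix an interval $I=[t_1,t_2]$. For $t\in I$, write $R_t=R_{t,t_2}$ and $d_t=R_{t,t_2}+A_{t,t_2}$. By (F1), we must show that $\sum_Id_t\le\sum_IE_t$. The following lemma does this by integrating over guesses $f(\sigma)$ for the known peak. The function $f$ plays the role of a bidding function [10].

**Lemma 6.** *Let $f:[0,\infty)\to(0,\infty)$ be continuous, strictly increasing and unbounded. Put $F(m)=\int_0^mf$ and $\sigma_t=\min\{\sigma\ge0:f(\sigma)\ge b_t\}$. If $m_t\ge\sigma_t$ and $m_t$ is nondecreasing in $t$, then*
$$\sum_{t\in I}d_t(m_t-\sigma_t)\le\sum_{t\in I}F(m_t).$$
*If also $L=T$ and $f(0)\ge b_0$, then $\sum_{t\in I}R_t\sigma_t$ may be added to the left-hand side.*

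*Proof:* For $\sigma\ge0$, the slots of $I$ with $m_t>\sigma$ form a suffix $I_\sigma$. Consider the jobs counted by $d_t$ for those $t\in I_\sigma$ with $\sigma_t\le\sigma$. Their windows lie in $I_\sigma$. They are all known at the last such slot, where the known peak is at most $f(\sigma)$. Hence their demand is at most $f(\sigma)|I_\sigma|$.

Under the additional assumptions, we may also include the jobs counted by $R_t$ for $t\in I_\sigma$ with $\sigma_t>\sigma$. These jobs are known at time 0, when the known peak is $b_0\le f(\sigma)$. Integrating over $\sigma$ proves both statements. ∎

**Theorem 7.** *For all $p$, $L$ and $T$, the switching rule meets all deadlines on every input. It has $c_\pi(p)=\eta^*$ and $c_\pi(0)\le\eta^*e^{1/\eta^*}$.*

*Proof:* If $\delta_t$ is always zero, (F2) applies. Otherwise let $\tau$ be the first slot with $\delta_\tau>0$, and put $\bar b=b_{\tau-1}$. The input $J(\tau-1)$ has reserved share at least $p$, and its known peak in slot $t$ is $\min\{b_t,\bar b\}$. By (F1) and (F2), its jobs with windows in $I$ have demand at most
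$$\eta^*\sum_{t\in I}\min\{b_t,\bar b\}. \tag{5}$$

All other jobs with windows in $I$ arrive in $I'=I\cap[\tau,T]$. Apply Lemma 6 to $I'$ with $f(\sigma)=\kappa e^{\sigma/\eta^*}$ and $m_t=\sigma_t+1$, where $\kappa>\bar b$. Then
$$F(m_t)=\eta^*\big(e^{1/\eta^*}\max\{b_t,\kappa\}-\kappa\big).$$
Letting $\kappa\downarrow\bar b$ bounds the demand of these jobs by $\sum_{t\in I'}(E_t-\eta^*\bar b)$. Adding (5) gives exactly $\sum_IE_t$. ∎

The function $we^{1/w}$ increases for $w\ge1$, and $\eta^*\le\eta$. Thus Part 2 of Theorem 5 is tight for every $p$ and $\ell$.

The proof above treats all jobs announced after the switch as walk-ins. The graded rule cannot afford this when $\delta_t$ is small. It needs a function $f$ that also accounts for the optimal ratio $\eta$ itself.

Put $K=1/p$ and $N(\sigma)=1+(1-p)\sigma$. On $[0,K]$ we have $\max\{1,\sigma\}\le N(\sigma)\le K$.

**Lemma 8.** *There is a nondecreasing $K$-Lipschitz function $\beta:[0,K]\to[1,K]$ such that, with $B(\sigma)=\int_0^\sigma\beta$ and $\theta=B(1)$,*
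$$\beta(\sigma)=\min\{K,\ B(N(\sigma))/\theta\}. \tag{6}$$
*Every such function satisfies $1\le\theta\le\eta(p,1)$.*

*Proof:* See Section VI-D. ∎

**Theorem 9.** *For all $p$ and all $L=T$, the graded rule meets all deadlines on every input. With $\eta=\eta(p,1)$, it satisfies*
$$c_\pi(r)\le\eta\,e^{(1-r/p)/\eta}\qquad\text{for all }r\in[0,p].$$

*Proof:* Take $\beta$ and $\theta$ from Lemma 8. For $\delta\le1$, the function $we^{\delta/w}$ is nondecreasing in $w\ge1$. It therefore suffices to prove that, whenever $b_0\le1$,
$$\sum_{t\in I}d_t\le\sum_{t\in I}\theta e^{\delta_t/\theta}\max\{b_t,1\}. \tag{7}$$
Indeed, if $b_0>0$, we scale the demands so that $b_0=1$. If $b_0=0$, we let the scaling factor tend to infinity.

*Choice of $f$ and $m_t$.* Since $B$ is convex and $B(0)=0$, we have $B(N(\sigma))\ge N(\sigma)B(1)$. Thus (6) gives
$$\beta(\sigma)\ge N(\sigma)\ge\sigma. \tag{8}$$
Let $\sigma^*\le K$ be the first point where $\beta=K$. On $[0,\sigma^*]$ we have $\theta\beta=B\circ N$, and $\beta$ increases strictly from $\beta(0)=1$. (If $p=1$, then $\sigma^*=0$.) Define
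$$f(\sigma)=\begin{cases}\beta(\sigma),&\sigma\le\sigma^*,\\ Ke^{(\sigma-\sigma^*)/\theta},&\sigma>\sigma^*.\end{cases}$$
Then $f(\sigma_t)=\max\{b_t,1\}$. Define three more functions of $\sigma$ as follows.

| Case | Range | $u$ | $v$ | $g$ |
|---|---|---|---|---|
| (a) | $\sigma\le\sigma^*$ and $N(\sigma)\le\sigma^*$ | $N(\sigma)$ | $0$ | $p\sigma$ |
| (b) | $\sigma\le\sigma^*<N(\sigma)$ | $\sigma^*$ | $N(\sigma)-\sigma^*$ | $1-\sigma^*+\sigma$ |
| (c) | $\sigma>\sigma^*$ | $\sigma$ | $1-p\sigma^*$ | $1$ |

All three are continuous, nonnegative and nondecreasing. In each case,
$$g\le1,\qquad u-\sigma=1-g,\qquad p\sigma+v\ge g. \tag{9}$$
Let $u_t,v_t,g_t$ be their values at $\sigma_t$, and put $m_t=u_t+\delta_tg_t$. Then $m_t\ge\sigma_t$, and $m_t$ is nondecreasing in $t$.

For each $w\ge0$, the slots with $v_t>w$ form a suffix of $I$. Since $b_0\le1$, the sum of $R_t$ over this suffix is at most its length. Integrating over $w$ gives $\sum_IR_tv_t\le\sum_Iv_t$. We add $K$ times this inequality to the second form of Lemma 6:
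$$\sum_{t\in I}\big[d_t(m_t-\sigma_t)+KR_t(p\sigma_t+v_t)\big]\le\sum_{t\in I}\big[F(m_t)+Kv_t\big]. \tag{10}$$

*The left-hand side.* By the definition of $\delta_t$, we have $KR_t\ge(1-\delta_t)d_t$. By (9), the term for slot $t$ is at least
$$d_t\big[1-g_t+\delta_tg_t+(1-\delta_t)g_t\big]=d_t.$$

*The right-hand side.* We claim that for all $\sigma,w\ge0$,
$$F(u)+Kv=\theta f(\sigma)\qquad\text{and}\qquad g\,f(u+gw)\le f(\sigma)\,e^{w/\theta}. \tag{11}$$

In cases (a) and (b), $F(u)+Kv=B(N(\sigma))=\theta f(\sigma)$. Beyond $\sigma^*$, both sides of the identity have derivative $f(\sigma)$, so it extends to case (c).

The inequality is an equality in case (c). In the other two cases, $f(u+gw)\le f(\sigma^*+w)=Ke^{w/\theta}$, so it suffices to show $Kg\le\beta(\sigma)$. In case (a), this is (8). In case (b), the Lipschitz bound gives $\beta(\sigma)\ge K-K(\sigma^*-\sigma)=Kg$.

Using (11),
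$$F(m_t)+Kv_t=\theta f(\sigma_t)+\int_0^{\delta_t}g_tf(u_t+g_tw)\,dw\le\theta e^{\delta_t/\theta}f(\sigma_t).$$
Thus (10) implies (7), and all deadlines are met. On an input with reserved share at least $r$, we have $\delta_t\le1-r/p$ in every slot, which gives the stated CR. ∎

## V. Discussion of the Optimal Ratio Curve

### A. Charging without an Estimate of $p$

Since $\eta(1,1)=1$, Theorems 5 and 9 give the following.

**Corollary 10.** *For day-ahead reservations, the parameter-free rule $E_t=e^{1-\rho_t}b_t$ meets all deadlines and has $c_\pi(r)\le e^{1-r}$ for all $r\in[0,1]$ and all $T$. Conversely, every family with $c(1)=1$ and $c(0)\le e$ has $c(r)\ge e^{1-r}$ for all $r\in[0,1]$.*

Thus one algorithm can match the offline optimum on fully reserved inputs and keep the ratio $e$ on all inputs. The price is paid at intermediate shares.

To quantify this price, note that (7) with $\delta_t=0$ gives $\eta(p,1)\le\theta$. Together with Lemma 8, this shows that $\eta(p,1)=B(1)$, so (6) determines the day-ahead ratio. Moreover, (6) and (8) give $1+(1-p)\sigma\le\beta(\sigma)\le1+K(1-p)\sigma$. Hence
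$$1+\frac{1-p}{2}\le\eta(p,1)\le1+\frac{1-p}{2p}.$$
When the walk-in share $q$ is small, an algorithm tuned to $q$ has limiting CR $1+q/2+O(q^2)$. The parameter-free rule has $1+q+O(q^2)$. By Lemma 1, this doubling of the overhead is unavoidable for algorithms that are exact on fully reserved inputs.

### B. Impact of Relying on Reservations

Unless $p=\ell=1$, the scenario with unit density on $(0,1]$ and $\rho\equiv p$ has $\int_0^1b<D$. By (2), we then have $\eta>1$, and hence $\eta e^{1/\eta}>e$. The damage is nevertheless bounded, since $\eta e^{1/\eta}\le e^{1+1/e}<3.93$.

Theorem 7 also applies directly to the finite examples of [1]. For $T=144$, $L=72$ and $p=0.6$, that paper computes $\eta^*\approx1.39$. The switching rule keeps this ratio and guarantees about $2.85$ on all inputs. Serving the jobs announced after the switch with a separate $e$-competitive algorithm would guarantee $\eta^*+e\approx4.11$. Our lower bound is asymptotic, so we do not claim that $2.85$ is optimal at $T=144$.

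## VI. Proof

### A. Proof of Lemma 2

*Proof:* Fix a horizon $T$ of the family and put $x_j=(j-1)/T$. For $j=1,\dots,\lceil XT\rceil$, let $T$ times the demand in $(x_j,x_{j+1}]$ arrive in slot $T-j+1$, with deadline $T$. Announce its reserved part exactly $L$ slots earlier.

Consider slot $t=T-j+1$. Every job announced by then corresponds to demand that is known in the scenario at remaining time $x_j$. Rounding has only lengthened windows, so $b_t\le b(x_j)$. Also $\rho_t\ge\rho(x_j+)$.

The algorithm cannot distinguish this input from $J(t)$ through slot $t$. Hence it draws at most $c_{\pi_T}(\rho(x_j+))\,b(x_j)$ in that slot. It must deliver $TD$ in total, so
$$D\le\frac1T\sum_jc_{\pi_T}(\rho(x_j+))\,b(x_j).$$
The function $\rho$ has finitely many steps, and $b$ is bounded and monotone. Letting $T\to\infty$ proves the lemma. ∎

### B. Proof of Lemma 3

*Proof:* Let $n\ge16/p$ be an integer. By (2), there is a scenario with $\rho\equiv p$, $b(0)=1$, and slack at most $\ell n^{-n-1}\int_0^Xb\le\ell Xn^{-n-1}$.

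Put $y_j=\ell Xn^{-j}$ for $0\le j\le n$. The function $\varphi(x)=b(x)+b(x+\ell)$ is nonincreasing and takes values in $[0,2]$. Hence some $j<n$ has $\varphi(y_{j+1})-\varphi(y_j)\le2/n$. Let $y=y_j$ and $y'=y/n$. The slack is at most $y/n$.

Delete the demand in $(0,y')$, which totals at most $y/n$. Move the demand in $[y',y)$ to position $y$. Let $b'$ be the new known peak. The move lengthens windows, so it can raise the known peak only at times when it reveals demand that was previously unknown. These times lie in two intervals:

- On $(y',y]$, we have $b'(x)\le b(y')$ and $b(x)\ge b(y)$.
- On $(\ell+y',\ell+y]$, we have $b'(x)\le b(\ell+y')$ and $b(x)\ge b(\ell+y)$. Here only the reserved part of the moved demand is known, because $y\le\ell$.

By the choice of $j$, it follows that $\int_0^X(b'-b)^+\le2y/n$.

Let $P=b'(0)$. On $(0,y]$ we have $b'=P$. We also have $b\ge p$ there, since all reservations of the original scenario are known. Therefore $\int_0^X(b-b')^+\ge y(p-P)^+$. Using $1\le\eta\le3$, the new slack $S$ satisfies
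$$0\le S\le\frac{2y}{n}+\eta\Big(\frac{2y}{n}-y(p-P)^+\Big)\le\frac{8y}{n}-y(p-P)^+.$$
Thus $P\ge p-8/n\ge p/2$. Dividing all demands by $P$ gives a scenario with offline peak 1, no demand in $(0,y)$, and slack at most $16y/(pn)$. Take $n$ large. ∎

### C. Proof of Lemma 4

*Proof:* Define functions of $\sigma\ge0$, successively on unit intervals, by
$$x(0)=z,\qquad x'(\sigma)=-\frac{y(\sigma)}{\Lambda},\qquad y(\sigma)=\begin{cases}1,&0\le\sigma<a,\\ z,&a\le\sigma<1,\\ x(\sigma-1),&\sigma\ge1.\end{cases}$$
Let $G(\sigma)=\int_0^\sigma e^{\lambda u}y(u)\,du$. We have
$$\Lambda e^{\lambda\sigma}x(\sigma)=G(\sigma+1)-G(\sigma). \tag{12}$$
This holds at $\sigma=0$ because $(1-z)e^{\lambda a}=1$, and both sides have derivative $e^{\lambda(\sigma+1)}x(\sigma)-e^{\lambda\sigma}y(\sigma)$. At a first zero of $x$, the right-hand side of (12) would be positive. Hence $x$ is positive and strictly decreasing, and $y$ is nonincreasing.

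*The stream.* Fix $\Sigma>0$. Give the stream density $e^{\lambda(\sigma+1)}$ at position $x(\sigma)$ for $0\le\sigma\le\Sigma$, and density zero elsewhere. The amount released by remaining time $x(\sigma)$ is $\lambda G(\sigma)$. In particular, $W=\lambda G(\Sigma)$.

We claim that $b^+(x(\sigma))\le e^{\lambda\sigma}$ for $\sigma\le\Sigma$. It suffices to check the intervals $(0,1]$ and $(0,x(u)]$ with $0\le u\le\sigma$. The first contains known demand $1+\lambda G(\sigma)\le e^{\lambda\sigma}$, because $y\le1$. For the others, consider
$$\lambda\big(G(\sigma)-G(u)\big)-x(u)e^{\lambda\sigma}$$
as a function of $\sigma$. Its derivative is $\lambda e^{\lambda\sigma}(y(\sigma)-y(u+1))$. It is therefore largest at $\sigma=u+1$, where it vanishes by (12). This proves the claim.

Nothing arrives after remaining time $x(\Sigma)$. Using (12) again,
$$\Lambda\int_0^zb^+-W\le G(\Sigma)+\Lambda x(\Sigma)e^{\lambda\Sigma}-\lambda G(\Sigma)=G(\Sigma+1)-\lambda G(\Sigma). \tag{13}$$

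*The limit.* Equation (12) says that $G'(\sigma+1)=\lambda(G(\sigma+1)-G(\sigma))$. Thus $G(\sigma+1)-\lambda\int_\sigma^{\sigma+1}G$ is constant. At $\sigma=0$ it equals
$$\int_0^1y(u)\,\frac{d}{du}\big[(u-1)e^{\lambda u}\big]\,du=(1-z)\big(1-(1-a)e^{\lambda a}\big)+z=a.$$
Since $G$ is increasing, $(1-\lambda)G(\sigma+1)\le a$ for all $\sigma$. Hence $G$ has a finite limit, and the right-hand side of (13) tends to $(1-\lambda)G(\infty)\le a$. Take $\Sigma$ large. ∎

### D. Proof of Lemma 8

*Proof:* The nondecreasing $K$-Lipschitz functions from $[0,K]$ to $[1,K]$ form a compact convex set in the uniform norm. The map $\beta\mapsto\min\{K,\,B\circ N/B(1)\}$ is continuous. It preserves this set, because $B(1)\ge1$ and $N\ge1$. Schauder's theorem gives a fixed point, which satisfies (6).

It remains to show that $\theta\le\eta=\eta(p,1)$. If $p=1$, then $\theta=1$, so assume $p<1$.

*A linear inequality.* Fix $n$ and put $\kappa_j=K^{j/n}$ for $0\le j\le n$. Let $w_{kj}=1$ if $k\le j$, and $w_{kj}=p$ otherwise. Suppose that nonnegative numbers $d_k,h_k$, for $0\le k\le n$, satisfy
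$$\sum_{k\ge i}w_{kj}d_k\le\kappa_j\sum_{k\ge i}h_k\qquad\text{for all }i\le j. \tag{14}$$
We claim that
$$\sum_kd_k\le\eta\sum_k\kappa_kh_k. \tag{15}$$

By increasing the $h_k$ slightly and scaling, we may assume that they are positive and sum to 1. Form a scenario with $\ell=1$, $\rho\equiv p$, and demand $d_k$ at position $y_k=\sum_{i\ge k}h_i$. At a remaining time in $(y_{j+1},y_j]$, the known demand in $(0,y_i]$ is $\sum_{k\ge i}w_{kj}d_k$. For $i\le j$, this is at most $\kappa_jy_i$. For $i>j$, constraint $(i,n)$ bounds it by $pKy_i=y_i\le\kappa_jy_i$. So the known peak during this period is at most $\kappa_j$, and (2) gives (15).

*Its dual.* By Farkas' lemma, there are multipliers $\mu_{ij}\ge0$, for $i\le j$, such that for every $k$,
$$\sum_{i\le k}\sum_{j\ge i}\mu_{ij}w_{kj}\ge1,\qquad\sum_{i\le k}\sum_{j\ge i}\mu_{ij}\kappa_j\le\eta\kappa_k. \tag{16}$$

Regard $\mu_{ij}$ as a mass with unit price $\kappa_j$. Let $s_k=\sum_{j<k}\sum_{i\le j}\mu_{ij}$ be the mass with price below $\kappa_k$. Define $\gamma=\kappa_j$ on $[s_j,s_{j+1})$ for $j<n$, and $\gamma=K$ on $[s_n,\infty)$. Put $\Gamma(m)=\int_0^m\gamma$. Since $\gamma$ lists the prices in increasing order, any selection of total mass $m$ costs at least $\Gamma(m)$.

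Let $M_k$ be the mass of the pairs with $i\le k$. These include all pairs with $j<k$. The first inequality in (16) therefore says that $M_k-(1-p)s_k\ge1$, that is, $M_k\ge N(s_k)$. The second then gives $\Gamma(N(s_k))\le\eta\kappa_k$. With $\eta'=\eta K^{1/n}$, we conclude that
$$\Gamma(1)\le\eta,\qquad\text{and}\qquad\Gamma(N(\sigma))\le\eta'\gamma(\sigma)\ \text{ whenever }\gamma(\sigma)<K. \tag{17}$$

*Comparison with $\beta$.* Let $\alpha=\sup_{[0,K]}\beta/\gamma$, which is finite. If $\alpha\le1$, then $\theta=B(1)\le\Gamma(1)\le\eta$.

Suppose that $\alpha>1$. Where $\gamma=K$, the ratio $\beta/\gamma$ is at most 1. Elsewhere, (6) and (17) give
$$\beta(\sigma)\le\frac{\alpha\,\Gamma(N(\sigma))}{\theta}\le\frac{\alpha\eta'}{\theta}\,\gamma(\sigma).$$
Taking the supremum yields $\alpha\le\alpha\eta'/\theta$, so $\theta\le\eta'$. Letting $n\to\infty$ completes the proof. ∎

## VII. Conclusion

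We studied how far the optimal guarantee of [1] can be extended to inputs with too few reservations. In the limit of fine slots, keeping the optimal ratio $\eta$ forces a ratio of $\eta e^{1/\eta}$ on unrestricted inputs, and this value is attainable. For day-ahead reservations, the algorithms that attain both values have a pointwise least ratio curve on $[0,p]$, namely $\eta e^{(1-r/p)/\eta}$. Changing the scaling factor of EPS achieves it. The same curve is a lower bound for every fixed $L/T<1$, and whether it can be attained there for $0<r<p$ remains open.
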